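\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{defi}{Definition}
\newtheorem{example}{Example}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\bj}{{\bar\jmath}}
\newcommand{\E}{\mathbb E}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of a Corrected Inner Bound for Pairwise Key Agreement over a Generalized Multiple Access Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits pairwise key agreement among three users who share a discrete memoryless generalized multiple access channel and have no public channel. The main theorem of Salimi, Bloch, Gabry, Skoglund and Papadimitratos (2016) is an inner bound on the strong secret-key capacity region of this model. We show with two binary examples that the theorem is false as stated, and we give a short proof of a corrected bound. The corrected bound keeps the original hypotheses and the original rate for the key between the two transmitters. The rates of the other two keys are changed in two ways, and neither change can be omitted. The original region for the scheme without feedback is recovered unchanged. The proof applies Slepian--Wolf coding and the leftover hash lemma to a single i.i.d.\ experiment, and extracts each key only once, after the last transmission.
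\end{abstract}

\section{Introduction}
A noisy channel can supply secret keys in two ways. It can carry random bits that an eavesdropper fails to decode, and its noise can leave the users with correlated observations. When there is no public channel, the messages that reconcile these observations must cross the noisy channel as well. The two mechanisms then interact, and their joint analysis becomes delicate.

Key agreement with public discussion goes back to \cite{AC,Maurer}, and rate limits on the discussion were studied in \cite{CN}. The public channel was replaced by a wiretap channel in \cite{KDW}, and by a generalized discrete memoryless multiple access channel (GDMMAC) in \cite{SS}. Keys generated from the feedback of a single transmitter were treated in \cite{BPS}. Salimi \emph{et al.}~\cite{Salimi} considered a GDMMAC in which each pair among three users wants a key hidden from the third. Their main result, \cite[Theorem~3]{Salimi}, is an inner bound under strong secrecy. Its proof combines wiretap codebooks, multiple access resolvability, distributed randomness extraction, a block-by-block leakage analysis and Fourier--Motzkin elimination. We know of no other proof and of no earlier correction.

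In this paper, we look for a simpler proof of that result. It cannot be proved as stated, because it asserts rates that no code achieves (Proposition~\ref{pro:false}). We therefore prove a corrected statement (Theorem~\ref{th:main}), with the same auxiliary variables, the same non-strict constraints and the same bound on the key between the transmitters. For the two keys shared with the receiver, a penalty is subtracted from each individual bound, and the secondary rates are no longer truncated at zero. The corrected region contains every solution of the system of rate conditions imposed in the original proof (Remark~\ref{rem:system}). It also contains the whole region of \cite[Theorem~1]{Salimi} (Theorem~\ref{th:nofb}).

Specifically, we let all variables be i.i.d.\ and pretend that hash values of the auxiliary sequences are announced in public. Reliability is then Slepian--Wolf decoding \cite{SW,Cover}. The secrecy of a key is one application of the leftover hash lemma \cite{ILL,BBCM} to the entire transmission. The same lemma shows that each announcement is almost independent of the past, so that it can be fixed in advance. None of the five components of the original proof listed above is needed.

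This conversion of a source model into a channel code is due to Renes and Renner \cite{RR} and, for networks, to Yassaee, Aref and Gohari \cite{YAG}, who also apply it to relaying with secrecy. It is used in \cite{Salimi} for the secondary keys only. We use it for both layers at once, and we take the auxiliary variables and the block Markov structure from \cite{Salimi}. Constraints that hold with equality need separate care, since taking a closure does not help when the strict conditions have no solution; see \cite[Remark~1]{HC} for this point in two-way wiretap coding. We handle them with blocks of increasing length and a common-part argument in the style of G\'acs and K\"orner \cite{GK}.

The paper proceeds as follows. Section~\ref{sec:model} recalls the model. Section~\ref{sec:nofb} states the bound without feedback. Section~\ref{sec:gen} states the corrected general bound and presents the two examples. The appendices contain the remaining proofs. The outer bounds of \cite{Salimi} are not considered here.

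\section{Pairwise Key Agreement Model}
\label{sec:model}
We use the model of \cite{Salimi}. The channel $P_{Y_1Y_2Y_3|X_1X_2}$ is memoryless, has finite alphabets, and is used $N$ times. User~$l$ observes $Y_l$, and we write
\[
W_1=(X_1,Y_1),\qquad W_2=(X_2,Y_2),\qquad W_3=Y_3 .
\]
A code has the following parts.
\begin{itemize}
\item Users 1 and 2 hold independent local randomness $V_1$ and $V_2$.
\item At time $t$, User $j\in\{1,2\}$ sends a function of $(V_j,Y_j^{t-1})$.
\item For $j<l$, Users $j$ and $l$ finally compute $K_{jl}$ and $\hat K_{jl}$, respectively, in a finite set $\cK_{jl}$. For this purpose User~1 has $(V_1,Y_1^N)$, User~2 has $(V_2,Y_2^N)$, and User~3 has $Y_3^N$.
\end{itemize}

\begin{defi}
\label{def:ach}
A triple $(R_{12},R_{13},R_{23})$ is achievable if, for each $\epsilon>0$ and all large $N$, some code satisfies
\begin{align}
&\tfrac1N H(K_{jl})=\tfrac1N\log|\cK_{jl}|\ge R_{jl}-\epsilon,\label{eq:unif}\\
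&\Pr\{K_{jl}\ne\hat K_{jl}\}<\epsilon,\label{eq:rel}\\
&I(K_{jl};W_m^N)<\epsilon\label{eq:sec}
\end{align}
for every pair $j<l$, where $m$ is the remaining user.
\end{defi}

These conditions ask for exact uniformity, reliability and strong secrecy. The set of achievable triples is closed, and it is convex by time sharing. Throughout, logarithms are binary, $[x]^+=\max(x,0)$, the index $j$ ranges over $\{1,2\}$, and $\bj=3-j$. We call the elements of $\cE=\{12,21,13,23\}$ \emph{links}; link $jl$ leaves User~$j$ and enters User~$l$.

\section{Pairwise Key Agreement over GDMMAC without Feedback}
\label{sec:nofb}
We begin with encoders that ignore their channel outputs. Let $S_e$, $e\in\cE$, be finite-valued, with joint law
\begin{equation}
\label{eq:law0}
p_0=\prod_{e\in\cE}p(s_e)\cdot p(x_1|s_{12},s_{13})\,p(x_2|s_{21},s_{23})\,p(y_1,y_2,y_3|x_1,x_2),
\end{equation}
and put
\begin{align*}
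r_{j\bj}&=[I(S_{j\bj};W_\bj)-I(S_{j\bj};Y_3,S_{13},S_{23})]^+,\\
r_{j3}&=[I(S_{j3};Y_3|S_{\bj3})-I(S_{j3};W_\bj,S_{j\bj}|S_{\bj3})]^+ .
\end{align*}

\begin{theorem}
\label{th:nofb}
For every law \eqref{eq:law0}, each nonnegative triple with
\begin{align*}
R_{12}&\le r_{12}+r_{21}-I(S_{12};S_{21}|Y_3,S_{13},S_{23}),\\
R_{13}&\le r_{13},\qquad R_{23}\le r_{23},\qquad R_{13}+R_{23}\le r_{13}+r_{23}-I(S_{13};S_{23}|Y_3)
\end{align*}
is achievable with inputs that do not depend on past outputs. So is the closed convex hull of all such triples.
\end{theorem}

This is the region of \cite[Theorem~1]{Salimi}, and it is obtained in Appendix~\ref{app:main} as a special case of Theorem~\ref{th:main}. In \cite{Salimi} the keys are drawn before the transmission, whereas ours are hash values of the transmitted auxiliary sequences.

\section{Pairwise Key Agreement over GDMMAC with Generalized Feedback}
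\label{sec:gen}
We now let the encoders use their outputs. Each link $e$ receives a second finite-valued auxiliary variable $T_e$, which describes the observation of its sender.

\subsection{Main Results}
As in \cite[(16), (17)]{Salimi}, the joint law is
\begin{equation}
\label{eq:law}
p_0\cdot\prod_{jl\in\cE}p(t_{jl}|x_j,y_j,s_{jl}),
\end{equation}
and it is required to satisfy, for $j=1,2$,
\begin{subequations}
\label{eq:con}
\begin{align}
I(T_{j\bj};W_j|W_\bj,S_{12},S_{21})&\le I(S_{j\bj};W_\bj),\label{eq:con1}\\
I(T_{j3};W_j|Y_3,S_{13},S_{23},T_{\bj3})&\le I(S_{j3};Y_3|S_{\bj3}),\label{eq:con2}\\
I(T_{13},T_{23};W_1,W_2|Y_3,S_{13},S_{23})&\le I(S_{13},S_{23};Y_3).\label{eq:con3}
\end{align}
\end{subequations}
With $Z_{12}=(Y_3,S_{13},S_{23},T_{13},T_{23})$, the primary ($p$) and secondary ($s$) rates are built from
\begin{align*}
\tilde r_{j\bj,p}&=I(S_{j\bj};W_\bj)-I(S_{j\bj};Z_{12}),\\
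\tilde r_{j\bj,s}&=I(T_{j\bj};W_\bj|S_{12},S_{21})-I(T_{j\bj};Z_{12}|S_{12},S_{21}),\\
\tilde r_{j3,p}&=I(S_{j3};Y_3|S_{\bj3})-I(S_{j3};W_\bj,S_{j\bj},T_{j\bj}|S_{\bj3}),\\
\tilde r_{j3,s}&=I(T_{j3};Y_3|S_{13},S_{23},T_{\bj3})-I(T_{j3};W_\bj,S_{j\bj},T_{j\bj}|S_{13},S_{23},T_{\bj3}),\\
I_{12,p}&=I(S_{12};S_{21}|Z_{12}),\qquad I_{12,s}=I(T_{12};T_{21}|Z_{12},S_{12},S_{21}),\\
I_{3,p}&=I(S_{13};S_{23}|Y_3),\qquad\ \ I_{3,s}=I(T_{13};T_{23}|Y_3,S_{13},S_{23}).
\end{align*}
The rates in \cite[(15)]{Salimi} are $r_{e,p}=[\tilde r_{e,p}]^+$ and $r_{e,s}=[\tilde r_{e,s}]^+$. We need one new quantity,
\[
\Delta_j=[I(T_{\bj3};W_\bj|Y_3,S_{13},S_{23})-I(S_{\bj3};Y_3)]^+ .
\]
It is the part of the description of $T_{\bj3}$ that User~$\bj$ cannot deliver without help from User~$j$.

\begin{theorem}
\label{th:main}
For every law \eqref{eq:law} that satisfies \eqref{eq:con}, each nonnegative triple with
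\begin{align}
R_{12}&\le[r_{12,p}+r_{21,p}-I_{12,p}]^++[r_{12,s}+r_{21,s}-I_{12,s}]^+,\label{eq:R12}\\
R_{j3}&\le[r_{j3,p}+\tilde r_{j3,s}-\Delta_j]^+,\qquad j=1,2,\label{eq:Rj3}\\
R_{13}+R_{23}&\le\big[\,[r_{13,p}+r_{23,p}-I_{3,p}]^++\tilde r_{13,s}+\tilde r_{23,s}-I_{3,s}\big]^+\label{eq:Rsum}
\end{align}
is achievable. So is the closed convex hull of all such triples.
\end{theorem}

Theorem~\ref{th:main} is proved in Appendix~\ref{app:main}. In each block, the sender on link $e$ jointly draws a new $S_e$-sequence and a $T_e$-sequence for the previous block, conditioned on their hash values being equal to constants of the code. The recipient decodes both sequences from these constants and its own observations. After the last block, each pair of users hashes its common sequences into a key.

Under the same hypotheses, \cite[Theorem~3]{Salimi} asserts the achievability of the region defined by \eqref{eq:R12} and
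\begin{align}
R_{j3}&\le r_{j3,p}+r_{j3,s},\qquad j=1,2,\label{eq:old1}\\
R_{13}+R_{23}&\le[r_{13,p}+r_{23,p}-I_{3,p}]^++[r_{13,s}+r_{23,s}-I_{3,s}]^+.\label{eq:old2}
\end{align}

\begin{rem}
The two regions coincide for every law with $\Delta_1=\Delta_2=0$, $\tilde r_{13,s}\ge0$, $\tilde r_{23,s}\ge0$ and $\tilde r_{13,s}+\tilde r_{23,s}\ge I_{3,s}$. This includes all laws in which $T_{13}$ and $T_{23}$ are constant.
\end{rem}

\begin{pro}
\label{pro:false}
For some channels and laws satisfying \eqref{eq:law} and \eqref{eq:con}, the region defined by \eqref{eq:R12}, \eqref{eq:old1} and \eqref{eq:old2} contains triples that are not achievable. Moreover, Theorem~\ref{th:main} becomes false
\begin{enumerate}
\item if $\Delta_j$ is deleted from \eqref{eq:Rj3}, or
\item if $\Delta_j$ is kept but the secondary terms in \eqref{eq:Rj3} and \eqref{eq:Rsum} are truncated as in \eqref{eq:old1} and \eqref{eq:old2}.
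\end{enumerate}
\end{pro}
\begin{IEEEproof}
See Examples~\ref{ex:xor} and~\ref{ex:and}, respectively.
\end{IEEEproof}

\subsection{Two Binary Examples}
In both examples, $A$ and $D$ are independent uniform bits that the channel draws afresh at each use. Auxiliary variables that are not mentioned are constant.

\begin{example}
\label{ex:xor}
Let $X_1\in\{0,1\}$ and $X_2\in\{-1,1\}$. Let $E$ be a further independent bit with $\Pr\{E=1\}=\lambda\in(0,1)$, and let
\[
Y_1=A,\qquad Y_2=(X_1,D),\qquad Y_3=(X_1,\ A\oplus D,\ EX_2).
\]
Take uniform inputs, $S_{j3}=X_j$, $T_{13}=A$ and $T_{23}=D$. Constraint \eqref{eq:con1} is trivial, and the others read $0\le1$, $0\le\lambda$ and $1\le1+\lambda$. We find
\[
r_{13,p}=I_{3,p}=0,\quad r_{23,p}=\lambda,\quad \tilde r_{13,s}=\tilde r_{23,s}=I_{3,s}=1,\quad\Delta_1=1-\lambda,\quad\Delta_2=0 .
\]
Thus $(0,1,0)$ lies in the original region, and also in that of Theorem~\ref{th:main} with $\Delta_1$ deleted.

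In any code, however, $(K_{13},X_1^N)$ is a function of $(V_1,A^N)$, and so is independent of $((A\oplus D)^N,E^N)$. Since User~2 sees $X_1^N$, condition \eqref{eq:sec} gives
\[
I(K_{13};Y_3^N)\le I(K_{13};X_1^N)+H((EX_2)^N|E^N)\le\epsilon+N\lambda .
\]
By Fano's inequality, $(1-\epsilon)\log|\cK_{13}|\le1+\epsilon+N\lambda$. Hence $R_{13}\le\lambda<1$. Theorem~\ref{th:main} achieves $R_{13}=\lambda$, so the penalty $\Delta_1$ is exact for this channel.
\end{example}

This example locates the first gap in \cite{Salimi}. The constraints \eqref{eq:con} guarantee that \emph{some} division of the reconciliation rate between the senders fits through the channel. The final elimination in \cite[Appendix~A]{Salimi} treats \emph{every} division as available.

\begin{example}
\label{ex:and}
Let $X_1\in\{0,1\}$, let $X_2$ be constant, and let
\[
Y_1=A,\qquad Y_2=(A,AD),\qquad Y_3=(X_1,D).
\]
Take $S_{13}=X_1$ uniform, $T_{13}=A$ and $T_{23}=AD$. Constraint \eqref{eq:con1} is trivial, and the others read $\frac12\le1$, $0\le0$ and $1\le1$. We find
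\[
r_{13,p}=1,\quad r_{23,p}=I_{3,p}=0,\quad\tilde r_{13,s}=-\tfrac12,\quad\tilde r_{23,s}=I_{3,s}=\tfrac12,\quad\Delta_1=\tfrac12,\quad\Delta_2=0 .
\]
Thus $(0,\frac12,\frac12)$ lies in the original region, even after $\Delta_j$ is subtracted in \eqref{eq:old1}. Appendix~\ref{app:ex} shows that this triple is not achievable. Theorem~\ref{th:main} achieves $(0,0,\frac12)$.
\end{example}

The second gap is in \cite[Remark~6]{Salimi}, where a variable $T_e$ with a negative secondary rate is discarded. This is harmless for $T_{12}$ and $T_{21}$. But $T_{13}$ also appears in the rate and in the constraint of link $23$, and discarding it changes both.

\appendices

\section{Proof of the inner bounds in Theorems \ref{th:nofb} and \ref{th:main}}
\label{app:main}
We write $\|\cdot\|$ for total variation distance, and $d(K|Z)=\|P_{KZ}-\mathrm{unif}\times P_Z\|$. A quantity is \emph{negligible} if it is $O(2^{-\gamma n})$ for some $\gamma>0$. A \emph{hash of rate $r$} is a uniformly random function into $\{0,1\}^{\lceil nr\rceil}$, chosen independently of everything else. For a set $\cA$ of indices, $U_\cA=(U_e)_{e\in\cA}$ and $r(\cA)=\sum_{e\in\cA}r_e$. We use two classical facts, whose standard proofs are recalled in Appendix~\ref{app:hash}.

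\begin{lem}
\label{lem:hash}
Let $(U^n,V^n)$ consist of $n$ independent copies of a finite-valued pair $(U,V)$.
\begin{itemize}
\item[(a)] (Slepian--Wolf coding.) Let $U=U_\cI$, and apply a hash of rate $r_e$ to $U_e^n$ for each $e\in\cI$. Suppose that for every nonempty $\cA\subseteq\cI$, the entropy $H(U_\cA|V,U_{\cI\setminus\cA})$ is zero or less than $r(\cA)$. Then $U^n$ can be decoded from $V^n$ and the hash values with negligible expected error probability.
\item[(b)] (Leftover hashing.) Let $C$ be a function of $(U^n,V^n)$ with at most $2^{nr'+O(1)}$ values, and let $h$ be a hash of rate $r$. If $r+r'<H(U|V)$, then $\E_h\,d(h(U^n)|V^n,C)$ is negligible, uniformly in $C$.
\end{itemize}
\end{lem}

Fix a law \eqref{eq:law}. For a link $e=jl$, let $O_e=(W_j,S_e)$. The factorization gives two Markov properties.
\begin{itemize}
\item[] (M1) Given $O_e$, the variable $T_e$ is independent of all other variables.
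\item[] (M2) Given $W_j$, the four auxiliary variables on the links leaving User~$j$ are jointly independent of all other variables.
\end{itemize}
Let $\cI_l$ be the set of links entering User~$l$. For a pair of users $\kappa\in\{12,13,23\}$, let $\cL_\kappa$ be the set of links between them, so that $\cL_{12}=\{12,21\}$ and $\cL_{j3}=\{j3\}$. If $m$ is the remaining user, let
\[
Z_\kappa=(W_m,S_{\cE\setminus\cL_\kappa},T_{\cE\setminus\cL_\kappa}).
\]
This agrees with the earlier definition of $Z_{12}$. We first prove a statement that treats the three keys alike, and we choose its parameters at the end.

\begin{pro}
\label{pro:core}
Suppose that $a_e,b_e\ge0$ satisfy, for all users $l$, all nonempty $\cA\subseteq\cI_l$ and all links $e$,
\begin{align}
a(\cA)&\ge H(S_\cA|W_l,S_{\cI_l\setminus\cA}),\label{eq:swS}\\
b(\cA)&\ge H(T_\cA|W_l,S_{\cI_l},T_{\cI_l\setminus\cA}),\label{eq:swT}\\
a_e+b_e&\le H(S_e)+H(T_e|O_e).\label{eq:budget}
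\end{align}
Then $([\rho_{12}]^+,[\rho_{13}]^+,[\rho_{23}]^+)$ is achievable, where, with $\cL=\cL_\kappa$ and the empty set allowed in the maximum,
\begin{equation}
\label{eq:rho}
\rho_\kappa=\max_{\cA\subseteq\cL}\big\{H(S_\cA|Z_\kappa,S_{\cL\setminus\cA})-a(\cA)\big\}+H(T_\cL|Z_\kappa,S_\cL)-b(\cL).
\end{equation}
\end{pro}

\subsection*{A Degenerate Case}
We may assume that
\begin{equation}
\label{eq:nondeg}
a_e<H(S_e)\quad\text{whenever}\quad b_e>0 .
\end{equation}
Indeed, suppose that $a_e\ge H(S_e)$ for $e=jl$, and put $G=(W_l,S_{\cI_l},T_{\cI_l\setminus\{e\}})$. By \eqref{eq:swT}, \eqref{eq:budget} and (M1),
\[
H(T_e|G)\le b_e\le H(T_e|O_e)=H(T_e|O_e,G)\le H(T_e|G).
\]
Equality holds throughout, so the conditional law of $T_e$ given $O_e$ almost surely equals its conditional law given $G$. Call this random probability vector $J$. It is a function of $O_e$ and also a function of $G$, and $H(T_e|J)=b_e$.

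Replace $(T_e,b_e)$ by $(J,0)$. This preserves \eqref{eq:law}, \eqref{eq:swS} and \eqref{eq:budget}. It preserves \eqref{eq:swT} because $H(J|G)=0$ and because, if $\cI_l$ contains a second link $e'$,
\[
b_{e'}\ge H(T_e,T_{e'}|W_l,S_{\cI_l})-b_e=H(T_{e'}|W_l,S_{\cI_l})=H(J,T_{e'}|W_l,S_{\cI_l}).
\]
No $\rho_\kappa$ decreases. If $e\in\cL_\kappa$, the last entropy in \eqref{eq:rho} drops by at most $H(T_e|J)=b_e$, and $b(\cL_\kappa)$ drops by exactly $b_e$. Otherwise $Z_\kappa$ contains $O_e$ or $G$, so the new $Z_\kappa$ is a function of the old one. Treating the links in turn gives \eqref{eq:nondeg}.

\subsection*{Code Construction}
Fix $B\ge1$ and $\eta>0$, and let $M=1+2+\dots+B$. Choose $\delta>0$ so small that $\delta(a(\cE)+b(\cE))<\eta$ and
\begin{equation}
\label{eq:slack}
(1+\delta)\big(ia_e+(i-1)b_e\big)<iH(S_e)+(i-1)H(T_e|O_e)\qquad\text{if } b_e>0,\ 1\le i\le B+1 .
\end{equation}
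This is possible because, for $\delta=0$, inequality \eqref{eq:slack} is \eqref{eq:nondeg} plus $i-1$ times \eqref{eq:budget}.

We use $B+1$ blocks, and block $i$ has length $in$. A boldface letter with superscript $i$ denotes a sequence of block $i$, and sequences of block $0$ are empty. In the \emph{ideal experiment} $P$, all letters are i.i.d.\ with law \eqref{eq:law}. We regard this experiment as $n$ independent copies of a tuple that contains $i$ letters of each block $i$. Lemma~\ref{lem:hash} then applies, with all rates normalized by $n$.

For each link $e$ and block $i$, take hashes $\phi_e^i$ and $\psi_e^i$ of rates $(1+\delta)ia_e$ and $(1+\delta)(i-1)b_e$, and put
\[
F_e^i=\big(\phi_e^i(\mathbf S_e^i),\ \psi_e^i(\mathbf S_e^i,\mathbf T_e^{i-1})\big).
\]
For now, every user is given the collection $F$ of all these values. User~$l$ also knows $\mathbf W_l=\mathbf W_l^{1:B+1}$ and the sequences on the links that leave it.

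For each pair $\kappa$, let $\cA_\kappa$ attain the maximum in \eqref{eq:rho}. The target key is
\[
K^\circ_\kappa=h_\kappa\big(\mathbf S_{\cA_\kappa}^{1:B},\mathbf T_{\cL_\kappa}^{1:B}\big),
\]
where $h_\kappa$ is a hash of rate $M[\rho_\kappa-\eta]^+$.

\subsection*{Decoding and Reliability Analysis}
User~$l$ decodes $\mathbf S^i_{\cI_l}$ from $\mathbf W_l^i$ and the values of the $\phi^i_e$, for $i\le B+1$. It then decodes $\mathbf T^i_{\cI_l}$ from $(\mathbf W_l^i,\mathbf S^i_{\cI_l},\mathbf S^{i+1}_{\cI_l})$ and the values of the $\psi_e^{i+1}$, for $i\le B$. Lemma~\ref{lem:hash}(a) applies to these two steps by \eqref{eq:swS} and \eqref{eq:swT}. Every link of $\cL_\kappa$ leaves one user of the pair and enters the other. Hence both users compute $K_\kappa^\circ$, with an error probability that is negligible on average over the hashes.

\subsection*{Security Analysis}
Fix $\kappa$, let $m$ be the remaining user, and write $\cL=\cL_\kappa$ and $\cA=\cA_\kappa$. We claim that
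\begin{equation}
\label{eq:idealsec}
d(K^\circ_\kappa|\mathbf W_m,F)\ \text{ is negligible}
\end{equation}
on average over the hashes. If $\rho_\kappa\le\eta$, the key is constant. Otherwise, apply Lemma~\ref{lem:hash}(b) with
\[
U^n=(\mathbf S_\cA^{1:B},\mathbf T_\cL^{1:B}),\qquad
V^n=(\mathbf Z_\kappa^{1:B},\ \mathbf S_{\cL\setminus\cA}^{1:B},\ \text{all of block }B+1).
\]
By \eqref{eq:rho}, $H(U|V)=M(\rho_\kappa+a(\cA)+b(\cL))$. Let $C$ consist of the values of $\phi_e^i$ for $e\in\cA$, $i\le B$, and of $\psi_e^i$ for $e\in\cL$, $i\le B+1$. The key and $C$ have total rate
\[
M(\rho_\kappa-\eta)+(1+\delta)M\big(a(\cA)+b(\cL)\big)<H(U|V).
\]
Since $(V^n,C)$ determines $(\mathbf W_m,F)$, the claim follows.

\subsection*{Encoding without Public Communication}
Let $q_e^i$ be the product of the law of $\phi_e^i(\mathbf S_e^i)$ and the uniform law on the codomain of $\psi_e^i$. On average over the hashes,
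\begin{equation}
\label{eq:indep}
\varepsilon_e^i=\big\|P_{F_e^i\mathbf O_e^{i-1}}-q_e^i\times P_{\mathbf O_e^{i-1}}\big\|\ \text{ is negligible.}
\end{equation}
Indeed, $\phi_e^i(\mathbf S_e^i)$ is independent of $\mathbf O_e^{i-1}$, which settles the case $b_e=0$. If $b_e>0$, then \eqref{eq:slack} lets us apply Lemma~\ref{lem:hash}(b) to $\psi_e^i$, with $U^n=(\mathbf S_e^i,\mathbf T_e^{i-1})$, $V^n=\mathbf O_e^{i-1}$ and $C=\phi_e^i(\mathbf S_e^i)$.

We have bounded a fixed number of nonnegative quantities in expectation. We may therefore fix the hashes so that the decoding error probabilities and the quantities in \eqref{eq:idealsec} and \eqref{eq:indep} are all negligible.

By \eqref{eq:law}, the ideal experiment, without the unused sequences $\mathbf T_e^{B+1}$, can be generated causally. In block $i$:
\begin{enumerate}
\item for each link $e$, the value $F_e^i$ is drawn from $P(\cdot|\mathbf O_e^{i-1})$;
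\item the sender on link $e$ draws $(\mathbf S_e^i,\mathbf T_e^{i-1})$ from $P(\cdot|\mathbf O_e^{i-1},F_e^i)$;
\item User~$j$ draws $\mathbf X_j^i$ letter by letter from $p(x_j|s_{j\bj},s_{j3})$ and transmits it.
\end{enumerate}
Define the \emph{real experiment} $Q$ by drawing $F_e^i$ from $q_e^i$ in step~1. Conditional laws that are undefined in step~2 are chosen arbitrarily. Run the two experiments together, coupling each draw in step~1 maximally and making the other steps identical for as long as the runs agree. The first disagreement occurs at $F_e^i$ with probability at most $\varepsilon_e^i$. Hence $\|P-Q\|\le\sum_{e,i}\varepsilon_e^i$ is negligible, and both reliability and \eqref{eq:idealsec} hold under $Q$.

Under $Q$, the whole of $F$ can be drawn before the transmission, and steps 2 and 3 use only local information. Each value $f$ of $F$ therefore defines encoders and decoders as in Section~\ref{sec:model}. The error probabilities and the distances $d(K_\kappa^\circ|\mathbf W_m,F)$ are averages over $f$. So for some $f$, the error probabilities and the three distances $d(K_\kappa^\circ|\mathbf W_m)$ are all negligible. Fix this $f$.

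It remains to meet Definition~\ref{def:ach} exactly. For $\kappa=jl$, let $\hat K_{jl}$ be User~$l$'s estimate of $K_\kappa^\circ$. User~$j$'s estimate is within negligible distance of uniform. With local randomness, User~$j$ couples it maximally to an exactly uniform key $K_{jl}$. Then \eqref{eq:rel} holds for large $n$, and $\theta=d(K_{jl}|\mathbf W_m)$ is negligible. By maximal coupling given $\mathbf W_m$, there is a $K^*$ independent of $\mathbf W_m$ with $\Pr\{K^*\ne K_{jl}\}=\theta$. With $h_2$ the binary entropy, Fano's inequality gives
\[
I(K_{jl};\mathbf W_m)\le H(K_{jl}|K^*)\le h_2(\theta)+\theta\log|\cK_{jl}|\to0,
\]
since $\log|\cK_{jl}|=O(n)$. The code has length $n(M+B+1)$, and all other large lengths are reached by adding boundedly many idle channel uses. The key rates tend to $\frac{B}{B+2}[\rho_\kappa-\eta]^+$. Letting $B\to\infty$ and $\eta\to0$ proves Proposition~\ref{pro:core}.

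\subsection*{Choice of the Rates}
Now let \eqref{eq:con} hold, and let a nonnegative triple satisfy \eqref{eq:R12}--\eqref{eq:Rsum}.

\emph{The links between Users 1 and 2.} Take
\[
a_{j\bj}=H(S_{j\bj}|W_\bj),\qquad b_{j\bj}=H(T_{j\bj}|W_\bj,S_{j\bj})=H(T_{j\bj}|W_\bj,S_{12},S_{21}),
\]
where the last equality is (M2). For these links, \eqref{eq:swS} and \eqref{eq:swT} hold, and \eqref{eq:budget} is \eqref{eq:con1} by (M1). The maximum in $\rho_{12}$ is
\[
\max\{0,\ \tilde r_{12,p}-I_{12,p},\ \tilde r_{21,p}-I_{12,p},\ \tilde r_{12,p}+\tilde r_{21,p}-I_{12,p}\}=[r_{12,p}+r_{21,p}-I_{12,p}]^+ .
\]
The rest of $\rho_{12}$ equals $\tilde r_{12,s}+\tilde r_{21,s}-I_{12,s}$. If we first replace $T_{21}$, $T_{12}$, or both by constants, it becomes $\tilde r_{12,s}$, $\tilde r_{21,s}$, or $0$, respectively. The best of these four values is at least $[r_{12,s}+r_{21,s}-I_{12,s}]^+$. Such a replacement preserves \eqref{eq:con} and the maximum just computed, and it can only increase the right sides of \eqref{eq:Rj3} and \eqref{eq:Rsum}. Making the best choice gives $\rho_{12}\ge R_{12}$.

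\emph{The links to User 3.} Let $\sigma_j\ge0$ be the right side of \eqref{eq:con2} minus its left side. By the chain rule, (M1) and the independence of $S_{13}$ and $S_{23}$, constraint \eqref{eq:con3} and the definition of $\Delta_j$ become
\begin{equation}
\label{eq:sigma}
\sigma_1+\sigma_2\ge I_{3,p}+I_{3,s},\qquad \Delta_j=[I_{3,p}+I_{3,s}-\sigma_\bj]^+ .
\end{equation}
Let $\Pi$ be the convex set of nonnegative $(\alpha_1,\alpha_2,\beta_1,\beta_2)$ with
\[
\alpha_1+\alpha_2=I_{3,p},\qquad\beta_1+\beta_2=I_{3,s},\qquad\alpha_j+\beta_j\le\sigma_j\quad(j=1,2).
\]
By \eqref{eq:sigma}, for each $j$ it contains a point with $\alpha_j+\beta_j=\Delta_j$. For any point of $\Pi$, the choice
\begin{equation}
\label{eq:ab}
a_{j3}=H(S_{j3}|Y_3,S_{\bj3})+\alpha_j,\qquad b_{j3}=H(T_{j3}|Y_3,S_{13},S_{23},T_{\bj3})+\beta_j
\end{equation}
satisfies \eqref{eq:swS}--\eqref{eq:budget}, and (M2) gives
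\[
\rho_{j3}=[\tilde r_{j3,p}-\alpha_j]^++\tilde r_{j3,s}-\beta_j .
\]
Since $[x-\alpha]^+\ge[x]^+-\alpha$ for $\alpha\ge0$, we have throughout $\Pi$
\begin{align}
\rho_{j3}&\ge r_{j3,p}+\tilde r_{j3,s}-(\alpha_j+\beta_j),\label{eq:low1}\\
\rho_{13}+\rho_{23}&\ge[r_{13,p}+r_{23,p}-I_{3,p}]^++\tilde r_{13,s}+\tilde r_{23,s}-I_{3,s}.\label{eq:low2}
\end{align}
Let $\Pi_j$ be the closed subset of $\Pi$ on which $\rho_{j3}\ge R_{j3}$. If $R_{j3}>0$, then $\Pi_j$ is nonempty by \eqref{eq:Rj3} and \eqref{eq:low1}. If both rates are positive, then $\Pi_1\cup\Pi_2=\Pi$ by \eqref{eq:Rsum} and \eqref{eq:low2}, and the two sets meet because $\Pi$ is connected. In every case, some point of $\Pi$ has $[\rho_{j3}]^+\ge R_{j3}$ for both $j$. Proposition~\ref{pro:core} and time sharing now prove Theorem~\ref{th:main}.

If all $T_e$ are constant, then \eqref{eq:con} holds and the region contains that of Theorem~\ref{th:nofb}. The draw in step~2 then does not depend on $\mathbf O_e^{i-1}$, so the encoders ignore their outputs. This proves Theorem~\ref{th:nofb}.\hfill$\blacksquare$

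\begin{rem}
\label{rem:system}
Theorem~\ref{th:main} covers every solution of the rate conditions in \cite[Appendix~A]{Salimi}. In the notation of that appendix, put $a_e=H(S_e)-r_{e,p}-r'_{e,p}$ and $b_e=r'_{e,s}+r''_{e,s}$. Its decoding conditions imply \eqref{eq:swS} and \eqref{eq:swT}. Its conditions $r'_{e,s}<r_{e,p}+r'_{e,p}$ and $r''_{e,s}<H(T_e|O_e)$ imply \eqref{eq:budget}. Its secrecy conditions bound the rate of key $\kappa$ by $H(S_\cL,T_\cL|Z_\kappa)-a(\cL)-b(\cL)$, where $\cL=\cL_\kappa$. The numbers defined by \eqref{eq:ab} then satisfy $\alpha_1+\alpha_2\ge I_{3,p}$, $\beta_1+\beta_2\ge I_{3,s}$ and $0\le\alpha_j+\beta_j\le\sigma_j$. Hence $\alpha_j+\beta_j\ge\Delta_j$, and \eqref{eq:con}--\eqref{eq:Rsum} follow.
\end{rem}

\section{Proof of the hashing estimates in Lemma \ref{lem:hash}}
\label{app:hash}
Here $u$ and $v$ denote sequences of length $n$.

(a) Let $H_\cA=H(U_\cA|V,U_{\cI\setminus\cA})$ and $t_\cA=(H_\cA+r(\cA))/2$. Given $v$, call $u$ a candidate if $P(u,v)>0$ and $P(u_\cA|v,u_{\cI\setminus\cA})\ge2^{-nt_\cA}$ for all nonempty $\cA$. The decoder outputs any candidate with the given hash values. By Hoeffding's inequality, the true sequence is a candidate except with negligible probability. At most $2^{nt_\cA}$ candidates differ from it exactly in the components $\cA$, and none does if $H_\cA=0$. Each has the given hash values with probability at most $2^{-nr(\cA)}$. Since $t_\cA<r(\cA)$ when $H_\cA>0$, a union bound finishes the proof.

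(b) Fix $t$ with $r+r'<t<H(U|V)$, and let $\ell=\lceil nr\rceil$. Let $\mu(u,v,c)$ be the restriction of $P(u,v,c)$ to the event $P(u|v)\le2^{-nt}$. The discarded mass is negligible by Hoeffding's inequality, so it suffices to bound
\[
\sum_{k,v,c}\E_h\Big|\sum_u\mu(u,v,c)\big(\mathbf 1\{h(u)=k\}-2^{-\ell}\big)\Big| .
\]
Each inner sum has mean zero and variance at most $2^{-\ell}\sum_u\mu(u,v,c)^2\le2^{-\ell-nt}P(v)P(v,c)$. By the Cauchy--Schwarz inequality, the total is at most
\[
2^{(\ell-nt)/2}\sum_vP(v)\sum_c\sqrt{P(c|v)}\le2^{n(r+r'-t)/2+O(1)},
\]
which is negligible.\hfill$\blacksquare$

\section{Proof of the converse in Example \ref{ex:and}}
\label{app:ex}
Suppose that $(0,\frac12,\frac12)$ is achievable, and take codes with $N\to\infty$ and $\epsilon\to0$. Write $\mathbf A=A^N$, $\mathbf D=D^N$, $\mathbf G=(A_tD_t)_{t\le N}$, $\mathbf X=X_1^N$ and $K=\hat K_{23}$. The sequence $\mathbf D$ is independent of $(\mathbf A,\mathbf X,K_{13})$, and $K$ is a function of $(\mathbf X,\mathbf D)$. Hence $(\mathbf D,K)$ is independent of $\mathbf A$ given $\mathbf X$. By Fano's inequality, $\log|\cK_{j3}|=O(N)$, and each of $K_{j3}$ and $\hat K_{j3}$ has entropy $o(N)$ given the other.

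First, $H(K_{13}|\mathbf X)=H(K_{13}|\mathbf X,\mathbf D)=o(N)$. Since $H(\mathbf A)=N\ge H(\mathbf X)$ and User~2 sees $\mathbf A$,
\begin{equation}
\label{eq:contra}
H(\mathbf A|\mathbf X)\ge H(\mathbf X|\mathbf A)\ge H(K_{13}|\mathbf A)-o(N)\ge N/2-o(N).
\end{equation}

Second, $V_2$ is independent of $(\mathbf A,\mathbf D,\mathbf X)$, so
\[
H(K|\mathbf A,\mathbf G)=H(K|\mathbf A,\mathbf G,V_2)\le H(K|K_{23})=o(N).
\]
Expanding $H(K,\mathbf G|\mathbf A,\mathbf X)$ in two ways gives
\[
H(K|\mathbf A,\mathbf X)+H(\mathbf G|K,\mathbf A,\mathbf X)=N/2+o(N).
\]
The first term equals $H(K|\mathbf X)$, and it is at least $N/2-o(N)$ because $K_{23}$ is secret from User~1. It follows that $H(\mathbf G|K,\mathbf A,\mathbf X)=o(N)$ and $H(\mathbf D|K,\mathbf X)=N-H(K|\mathbf X)=N/2+o(N)$.

Let $g_t(\mathbf x)=H(D_t|D^{t-1},K,\mathbf X=\mathbf x)\in[0,1]$. Given $\mathbf A$, the sequence $\mathbf G$ lists the bits $D_t$ with $A_t=1$. The chain rule and the conditional independence above therefore give
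\[
\sum_t\E g_t(\mathbf X)=N/2+o(N),\qquad\sum_t\E[A_tg_t(\mathbf X)]\le H(\mathbf G|K,\mathbf A,\mathbf X)=o(N).
\]
Consequently,
\[
\sum_t\E\big|1-g_t(\mathbf X)-A_t\big|=\sum_t\E\big[1-A_t-g_t(\mathbf X)+2A_tg_t(\mathbf X)\big]=o(N).
\]
Rounding $1-g_t(\mathbf X)$ thus predicts the bits $A_t$ with $o(N)$ expected errors. Fano's inequality for each bit and the concavity of $h_2$ give $H(\mathbf A|\mathbf X)=o(N)$, which contradicts \eqref{eq:contra}.\hfill$\blacksquare$

\end{document}
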